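# Quadratic subtour elimination for all terms at once: A tight bound on the number of vertex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchheim and Klein described the spanning forest and spanning tree polytopes with one linearized quadratic term by means of quadratic subtour elimination constraints. They separate these term by term, which takes $\Theta(n^4)$ maximum flows on a complete graph with $n$ vertices and all terms present. We determine how much of this work the terms can share. For every point of the standard linearization, most violated constraints for all violated terms can be assembled from singletons and one family of at most $n(n-2)$ vertex sets. An example shows that this number is best possible for every $n\ge4$. On a graph with $m$ edges, every objective function admits a family of at most $n(n-2)+m$ sets that gives the full LP-bound, and again $n(n-2)$ sets may be needed. All terms can be separated with fewer than $3n^2$ maximum flows. For points with a polynomially bounded common denominator this takes time $n^{4+o(1)}$, which is almost optimal for complete graphs with all terms. Finally, computing the largest violation of every term is at least as hard as directed all-pairs maximum flow, even if only adjacent edges are multiplied.

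*Keywords:* Quadratic spanning tree polytope, Separation, Gomory–Hu bounds

## 1. Introduction

A binary quadratic program becomes linear once every product is replaced by a new variable, but the resulting relaxation usually needs further cutting planes to be useful. Buchheim and Klein [2] proposed to take them from the polytope in which a single product is combined with all the combinatorial constraints. For spanning forests and spanning trees, they showed that this polytope needs just one new class of inequalities, the *quadratic subtour elimination constraints*. Fischer and Fischer [6] gave another proof for trees. The approach has since been carried over to matroids with nested monomials [7] and to matchings [10,15].

An actual instance has many products. The routine of [2] treats them one at a time, using one maximum flow for a product of adjacent edges and up to eight for any other product. On a complete graph with $n$ vertices, one round of separation thus takes $\Theta(n^4)$ flows, or $\Theta(n^3)$ if only adjacent edges interact. Each flow delivers a vertex set, and each constraint is determined by one or two such sets.

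In this paper, we ask how far this can be improved by sharing sets between products. For points of the standard linearization, the answer is exact: $n(n-2)$ sets besides the singletons always suffice to write down a most violated constraint for every violated product, and sometimes that many are needed. Nearly the same number governs the LP-bound. The proof leads to a separation routine with fewer than $3n^2$ flows, however many products there are. Conversely, we reduce directed all-pairs maximum flow to the task that this routine solves. We are not aware of an earlier routine for these constraints that shares flow computations between products.

The model for our bound is the theorem of Gomory and Hu [8] that $n-1$ cuts of an undirected graph contain a minimum cut for every pair of vertices. Cheng and Hu [4] extended it to arbitrary cost functions on bipartitions. The sets in [2], however, are specified by two vertices inside and two vertices outside. Chitnis et al. [5] showed that cuts of this kind can have $\Theta(n^3)$ different optimal values in undirected graphs, and that in directed graphs there is no asymptotic saving at all. What makes a quadratic bound possible here is that a constraint can only be violated if its sets are cheap compared with the two edges of the product.

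We use two further known ideas. One is the description of the forest polytope by fractional orientations, which goes back to Padberg and Wolsey [12] and Martin [11]. The other is due to Gusfield [9], who computed the ranges of all entries of a table with given margins by a linear number of flows. Our treatment of a single root vertex follows the same line of thought.

Section 2 fixes the notation. Section 3 contains the extremal example and Section 4 the upper bounds. Section 5 gives the separation routine, and Section 6 the reductions that limit further progress. We close with open questions in Section 7.

## 2. Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge4$ vertices and $m$ edges. A *term* is an unordered pair $\{e,f\}$ of distinct edges. It is *connected* if $e$ and $f$ share a vertex. We are given a set $Q$ of $k$ terms, each with a variable $y_{ef}$ that stands for $x_ex_f$.

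We write $x(F)=\sum_{e\in F}x_e$. For $S\subseteq V$, let $E[S]$ be the set of edges inside $S$ and $\delta(S)$ the set of edges with exactly one end in $S$. In a digraph, $\delta^{in}(S)$ denotes the set of arcs entering $S$. For $S\ne\emptyset$ put
$$\sigma(S):=|S|-1-x(E[S]).$$
The *standard linearization* consists of the points $(x,y)\ge0$ with
$$\sigma(S)\ge0\qquad\forall\,\emptyset\ne S\subseteq V,\tag{1}$$
$$y_{ef}\le x_e,\ x_f\qquad\forall\,\{e,f\}\in Q,\tag{2}$$
$$y_{ef}\ge x_e+x_f-1\qquad\forall\,\{e,f\}\in Q.\tag{3}$$
This is the model for forests. For trees one adds
$$x(E)=n-1.\tag{4}$$
Our upper bounds never use (4), and the points in our lower bounds all satisfy it. All results therefore hold for both problems.

A *pair* for the term $\{e,f\}$ consists of two disjoint vertex sets $S_1,S_2$ such that each of $e$ and $f$ joins $S_1$ to $S_2$. If the term is connected, we also require the set containing the common vertex to be a singleton. The quadratic subtour elimination constraints are
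$$y_{ef}\le\sigma(S_1)+\sigma(S_2)\qquad\forall\,\{e,f\}\in Q\text{ and all pairs }(S_1,S_2)\text{ for }\{e,f\}.\tag{5}$$
Since $\sigma$ vanishes on singletons, these are exactly the inequalities (5) and (6) of [2]. For complete $G$ and $k=1$, it is shown in [2] that adding them to the standard linearization gives the convex hull of its integer points, with or without (4). Our proofs do not depend on this fact.

A term is *violated* at $(x,y)$ if one of its constraints (5) is. The *violation* of such a constraint is $y_{ef}-\sigma(S_1)-\sigma(S_2)$. Let $\mathcal V$ be the family of all vertex sets with at least two elements. A constraint (5) is *built from* $\mathcal S\subseteq\mathcal V$ if each of $S_1,S_2$ is a singleton or belongs to $\mathcal S$.

## 3. A lower bound on the number of vertex sets

The lower bound holds even if we ask only for some violated constraint of each violated term.

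**Theorem 3.1.** *Suppose that $G$ has a Hamiltonian cycle $H$ and that $Q$ contains all terms formed by two edges of $H$.*

(a) *There is a point $(x,y)\ge0$ satisfying (1)–(4) with the following property. If every violated term has a violated constraint built from $\mathcal S$, then $|\mathcal S|\ge n(n-2)$.*

(b) *There is a linear objective function with the following property. If the constraints built from $\mathcal S$, added to the standard linearization, give the same LP-bound as all constraints (5), then $|\mathcal S|\ge n(n-2)$.*

**Proof.** Let $x_e=1-1/n$ on $H$ and $x_e=0$ elsewhere. This is the average of the $n$ Hamiltonian paths in $H$, so it satisfies (1) and (4). If $\emptyset\ne S\subsetneq V$ induces $j$ paths in $H$, then
$$\sigma(S)=j-1+\frac{|S|-j}{n}.$$

Let $e,f$ be edges of $H$, and let $(S_1,S_2)$ be a pair for them with $\sigma(S_1)+\sigma(S_2)<1$. Then each of $S_1,S_2$ induces one path in $H$. Together with $e$ and $f$, these paths contain a cycle, which must be $H$. Hence $S_1$ and $S_2$ are the vertex sets of the two components of $H-e-f$. Call the corresponding constraint the *main constraint* of $\{e,f\}$. Its right hand side is $1-2/n$, while all other constraints of this term have right hand side at least $1$.

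There are $n(n-2)$ vertex sets of paths in $H$ with between $2$ and $n-1$ vertices. Each of them occurs in the main constraint of the two edges of $H$ that leave it.

For (a), set $y_{ef}=1-1/n$ for the terms within $H$ and $y_{ef}=0$ for the others. Then (2) and (3) hold. Each term within $H$ has exactly one violated constraint, namely its main constraint. So $\mathcal S$ contains all $n(n-2)$ sets.

For (b), minimize the sum of the slacks of the main constraints, which is linear up to a constant. Under (5), this sum is nonnegative. Suppose that one main constraint is not built from $\mathcal S$. Set $y=1-1/n$ for its term, $y=1-2/n$ for the other terms within $H$, and $y=0$ for the rest. This point satisfies (1)–(4) and all constraints built from $\mathcal S$, and the sum equals $-1/n$. □

In particular, the theorem applies to the complete graph with all terms, which is the setting of [2].

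## 4. Upper bounds on the number of vertex sets

Fix $x\ge0$ satisfying (1). Let $\rho$ be a function on the nonempty vertex sets such that $\rho\ge\sigma$ and $\rho$ vanishes on singletons. Only the proof of Theorem 4.6 needs a choice other than $\rho=\sigma$.

Order the nonempty vertex sets by increasing $\rho$, breaking ties first by cardinality and then lexicographically. Denote this total order by $\prec$. For $z\notin\{u,w\}$, let
$$S(u,w;z):=\text{the first set that contains }u\text{ and }w\text{ but not }z.$$
Note that $S(u,w;z)=S(w,u;z)$ and $S(u,u;z)=\{u\}$.

A *labelling* of a term $\{e,f\}$ names the end vertices as $e=uv$ and $f=wz$ in such a way that $\{u,w\}\cap\{v,z\}=\emptyset$. For a connected term this means $u=w$ or $v=z$. Every pair $(S_1,S_2)$ *fits* a labelling, in the sense that $u,w\in S_1$ and $v,z\in S_2$. The *canonical sets* of a labelling are
$$A:=S(u,w;z),\qquad B:=S(v,z;w).$$
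The labelling is *critical* if $\rho(A)+\rho(B)<\min\{x_e,x_f\}$.

Each canonical set ignores one of the four end vertices. The first lemma shows that this does no harm in the critical case.

**Lemma 4.1.** *Let $A,B$ be the canonical sets of a labelling.*

(a) *If a pair $(S_1,S_2)$ fits the labelling, then $\rho(A)\le\rho(S_1)$ and $\rho(B)\le\rho(S_2)$.*

(b) *If the labelling is critical, then $(A,B)$ is a pair for the term. Moreover, $A=S(u,w;v)$ and $B=S(v,z;u)$.*

**Proof.** Part (a) holds by definition. For (b), let $S,T$ be intersecting sets, and let $F$ be the set of edges between $S\setminus T$ and $T\setminus S$. Counting vertices and edges, and then using (1), gives
$$\rho(S)+\rho(T)\ \ge\ \sigma(S)+\sigma(T)\ =\ \sigma(S\cap T)+\sigma(S\cup T)+x(F)\ \ge\ x(F).\tag{6}$$
The edge $f=wz$ joins $A\setminus B$ to $B\setminus A$, and $\rho(A)+\rho(B)<x_f$. By (6), $A$ and $B$ are disjoint. If $u=w$ then $A=\{u\}$, and if $v=z$ then $B=\{v\}$. Thus $(A,B)$ is a pair.

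Let $A':=S(u,w;v)$ and $B':=S(v,z;u)$. Since $v\notin A$ and $u\notin B$, we have $A'\preceq A$ and $B'\preceq B$. Hence $\rho(A')+\rho(B')<x_e$. The edge $e=uv$ joins $A'\setminus B'$ to $B'\setminus A'$, so $A'$ and $B'$ are disjoint by (6). Therefore $z\notin A'$ and $w\notin B'$, which gives $A\preceq A'$ and $B\preceq B'$. □

We now fix a root $u$ and study the sets containing it. Put $\beta(u):=0$ and $\beta(a):=1$ for $a\ne u$. A *$u$-orientation* assigns numbers $p(a,b),p(b,a)\ge0$ with sum $x_{ab}$ to each edge $ab$, such that $p(\delta^{in}(a))\le\beta(a)$ for all $a\in V$. For every set $S$ containing $u$ we then have
$$\sigma(S)=p(\delta^{in}(S))+\sum_{a\in S}\bigl(\beta(a)-p(\delta^{in}(a))\bigr).\tag{7}$$
An edge is *split* if both of its numbers are positive.

**Lemma 4.2.** *For every $u\in V$, there is a $u$-orientation with at most $n-2$ split edges.*

**Proof.** We use the classical separation network for (1). Let $h(a):=\frac12x(\delta(a))-\beta(a)$. Replace each edge $ab$ by two opposite arcs of capacity $x_{ab}/2$. Add a source $s$ with arcs $(s,a)$ of capacity $\max\{h(a),0\}$, and a sink $t$ with arcs $(a,t)$ of capacity $\max\{-h(a),0\}$. Let $h^+$ be the total capacity leaving $s$. The cut with source side $S\cup\{s\}$ has capacity
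$$h^+-h(S)+\tfrac12x(\delta(S))=h^++\beta(S)-x(E[S]).\tag{8}$$
By (1), this is at least $h^+$, so some flow $g$ saturates all arcs leaving $s$. Set $p(a,b):=\frac12x_{ab}+g(a,b)-g(b,a)\ge0$. Flow conservation gives
$$p(\delta^{in}(a))=\tfrac12x(\delta(a))+g(a,t)-g(s,a)\le\beta(a),$$
so $p$ is a $u$-orientation.

If the split edges contain a cycle, increase $p$ uniformly in one direction around it and decrease $p$ by the same amount in the other direction, until some edge is no longer split. This changes no value $p(\delta^{in}(a))$. After repeating this step, the split edges form a forest. None of them contains $u$, because $p(\delta^{in}(u))=0$. So there are at most $n-2$ of them. □

A set *separates* two vertices if it contains exactly one of them. For distinct $w,z\in V\setminus\{u\}$, let $M(w,z)$ be the first set that contains $u$ and separates $w$ and $z$. It is the earlier of $S(u,w;z)$ and $S(u,z;w)$. The next lemma is the theorem of Cheng and Hu [4] in our notation. We include a proof, because Section 5 uses its steps.

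**Lemma 4.3.** *For fixed $u$, there are at most $n-2$ different sets $M(w,z)$. All of them can be determined from $n-2$ adaptively chosen evaluations of $M$.*

**Proof.** We insert the vertices of $V\setminus\{u\}$ one at a time. Suppose that $M$ is known on a nonempty set $U$, and let $a$ be the next vertex. For distinct $q,q'\in U$, say that $q$ *beats* $q'$ if $M(q,q')$ separates $a$ and $q'$. Exactly one of $q,q'$ beats the other.

Some vertex beats all others. To see this, start with $U'=U$. While $|U'|\ge2$, take the first set $T\ni u$ that separates two vertices of $U'$, and discard from $U'$ the vertices that $T$ separates from $a$. We have $T=M(q,q')$ for every $q$ that is kept and every $q'$ that is discarded in this step. So the last remaining vertex $q$ beats all others.

Evaluate $M(a,q)$. We claim that for $q'\in U\setminus\{q\}$, the set $M(a,q')$ is the earlier of $M(a,q)$ and $M(q,q')$. Every set separating $a$ and $q'$ separates $a$ and $q$, or $q$ and $q'$. So $M(a,q')$ cannot precede both sets, and it suffices to check that the earlier one separates $a$ and $q'$. The set $M(q,q')$ does so because $q$ beats $q'$. If $M(a,q)\prec M(q,q')$, then $M(a,q)$ does not separate $q$ and $q'$, and so it separates $a$ and $q'$.

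Thus each vertex after the first costs one evaluation and adds at most one set. □

**Proposition 4.4.** *At most $n(n-2)$ members of $\mathcal V$ are canonical sets of critical labellings.*

**Proof.** For $u\in V$, define
$$\mathcal F_u:=\bigl\{S(u,w;z)\ \big|\ w,z\ne u,\ wz\in E,\ \rho(S(u,w;z))<x_{wz}\bigr\}.$$
We first show $|\mathcal F_u|\le2(n-2)$. Take a $u$-orientation $p$ as in Lemma 4.2. By (7) and $\rho\ge\sigma$,
$$p(z,w)\le\rho(S(u,w;z)),\qquad p(w,z)\le\rho(S(u,z;w)).$$
If $\rho(S(u,w;z))<x_{wz}$ and $S(u,z;w)\prec S(u,w;z)$, then both right hand sides are less than $x_{wz}$, so $wz$ is split. In other words,
$$\rho(S(u,w;z))<x_{wz}\quad\Longrightarrow\quad S(u,w;z)=M(w,z)\ \text{ or }\ wz\text{ is split}.\tag{9}$$
There are at most $n-2$ sets $M(w,z)$, and each of the at most $n-2$ split edges contributes at most one further set. This proves the bound on $|\mathcal F_u|$.

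Now let $A,B$ be the canonical sets of a critical labelling. If $|A|\ge2$, then $u\ne w$. Since $\rho(B)\ge0$, we have $\rho(A)<\min\{x_{uv},x_{wz}\}$. By Lemma 4.1(b),
$$A=S(u,w;z)\in\mathcal F_u\qquad\text{and}\qquad A=S(w,u;v)\in\mathcal F_w.$$
In the same way, $B\in\mathcal F_v\cap\mathcal F_z$ with $v\ne z$ if $|B|\ge2$. So each set to be counted lies in at least two of the $n$ families, and there are at most $\frac12\cdot n\cdot2(n-2)$ such sets. □

We obtain the exact counterpart of Theorem 3.1(a).

**Theorem 4.5.** *For every $x\ge0$ satisfying (1), there is a family $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\le n(n-2)$ such that the following holds. For every $y$ satisfying (2), each violated term has a most violated constraint that is built from $\mathcal S$.*

**Proof.** Take $\rho=\sigma$, and let $\mathcal S$ be the family in Proposition 4.4. Let $(S_1,S_2)$ give a most violated constraint of a violated term, and consider the labelling it fits. By Lemma 4.1(a) and (2),
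$$\sigma(A)+\sigma(B)\le\sigma(S_1)+\sigma(S_2)<y_{ef}\le\min\{x_e,x_f\}.$$
So the labelling is critical. By Lemma 4.1(b), $(A,B)$ is a pair, and its constraint is at least as violated. □

The family in Theorem 4.5 depends on $x$, so the theorem does not by itself say how many sets an LP needs. A perturbation argument shows that $m$ additional sets are enough. We allow arbitrary further linear constraints, such as (4), branching decisions, or the quadratic cardinality equation used in the experiments of [2].

**Theorem 4.6.** *Let $P$ be a polytope contained in the standard linearization, and suppose that some point of $P$ satisfies (5). For every linear objective function, there is a family $\mathcal S\subseteq\mathcal V$ with*
$$|\mathcal S|\le n(n-2)+m$$
*such that the minimum over $P$ subject to the constraints built from $\mathcal S$ equals the minimum over $P$ subject to all constraints (5).*

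**Proof.** Let $N:=n(n-2)$. For $\eta\in\mathbb R^{\mathcal V}_{\ge0}$, extended by zero to singletons, relax (5) to
$$y_{ef}\le\sigma(S_1)+\eta_{S_1}+\sigma(S_2)+\eta_{S_2}.\tag{10}$$
Let $\mathrm{val}(\mathcal S,\eta)$ be the minimum over $P$ subject to the constraints (10) built from $\mathcal S$.

Call $\eta$ *generic* if there is no $x\in\mathbb R^E$ for which $\sigma(S)+\eta_S$ takes at most $N$ values on some family of more than $N+m$ members of $\mathcal V$. Fix such a family and a partition of it into at most $N$ classes. If $\sigma(S)+\eta_S$ is constant on each class, then the restriction of $\eta$ to the family is a fixed affine function of $x$ and of these constants. It therefore lies in an affine subspace of dimension at most $N+m$. So the non-generic vectors are covered by finitely many proper affine subspaces, and there are strictly positive generic vectors arbitrarily close to zero.

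Take such an $\eta$ and a point $(x,y)$ attaining $\mathrm{val}(\mathcal V,\eta)$. Let $\mathcal S$ consist of the members of $\mathcal V$ that occur in constraints (10) tight at $(x,y)$. Deleting constraints that are not tight preserves optimality, so $\mathrm{val}(\mathcal S,\eta)=\mathrm{val}(\mathcal V,\eta)$.

To bound $|\mathcal S|$, let $\theta:=\min_{S\in\mathcal V}\eta_S>0$. Put $\rho(S):=\sigma(S)+\eta_S-\theta$ on $\mathcal V$ and $\rho:=0$ on singletons, so that $\rho\ge\sigma$. Consider a tight constraint (10) and the labelling that its pair fits. At least one of $S_1,S_2$ lies in $\mathcal V$, and hence
$$\rho(A)+\rho(B)\le\rho(S_1)+\rho(S_2)\le y_{ef}-\theta<\min\{x_e,x_f\}.$$
So the labelling is critical and $(A,B)$ is a pair. The sets $A$ and $S_1$ are both singletons if $u=w$, and both in $\mathcal V$ otherwise. The analogous statement holds for $B$ and $S_2$. Since (10) holds for $(A,B)$ and is tight for $(S_1,S_2)$, it follows that
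$$\rho(A)+\rho(B)\ge\rho(S_1)+\rho(S_2).$$
With Lemma 4.1(a), we get $\rho(S_1)=\rho(A)$ and $\rho(S_2)=\rho(B)$. By Proposition 4.4, $\rho$ takes at most $N$ values on $\mathcal S$. As $\eta$ is generic, $|\mathcal S|\le N+m$.

Finally, let $\eta\to0$ along a sequence of positive generic vectors that all give the same family $\mathcal S$. Since $P$ is compact, $\mathrm{val}(\mathcal V,\eta)\to\mathrm{val}(\mathcal V,0)$. The claim follows from
$$\mathrm{val}(\mathcal V,0)\ge\mathrm{val}(\mathcal S,0)\ge\mathrm{val}(\mathcal S,\eta)=\mathrm{val}(\mathcal V,\eta).\qquad\square$$

## 5. Separation routines

By *simultaneous separation* we mean the following task. Given $(x,y)$, report a violated constraint of the standard linearization if there is one. Otherwise, report for every violated term a most violated constraint and its violation. Each constraint is given by two pointers into a common list of vertex sets.

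**Theorem 5.1.** *Simultaneous separation can be done with at most $n(3n-5)$ maximum flow computations, in networks with at most $n+2$ vertices and $O(m)$ arcs, and $O(n^2m\log n+k)$ further arithmetic operations.*

**Proof.** We check nonnegativity, (2) and (3) directly, and take $\rho=\sigma$.

*Orientations.* For each root $u$, solve the flow problem of Lemma 4.2. If its value is less than $h^+$, then by (8) a minimum cut gives a set violating (1), and we stop. If all $n$ orientations exist, then (1) holds by (7). To remove the cycles of split edges, insert these edges one at a time into a forest and cancel each cycle as it appears. This takes $O(nm)$ operations per root.

*Computing one set.* By (7), for $S\ni u$ the value $\sigma(S)$ is the capacity entering $S$ in the network with arcs $(a,b)$ of capacity $p(a,b)$ and arcs $(s,a)$ of capacity $\beta(a)-p(\delta^{in}(a))$. Compute a maximum flow from $\{s,z\}$ to $\{u,w\}$. Its residual network yields the unique inclusionwise smallest sink side of a minimum cut. Since $\prec$ breaks ties by cardinality first, this set is $S(u,w;z)$.

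*The sets of one root.* Run the procedure of Lemma 4.3, with two flows per evaluation of $M$. The vertex that beats all others is found in one scan of $U$, by replacing the current candidate whenever it is beaten. We keep the sets in a list sorted by $\prec$ and store pointers for the values $M(w,z)$. One insertion then costs $O(n\log n)$ further operations. For each split edge $wz$, one more flow gives whichever of $S(u,w;z)$ and $S(u,z;w)$ is not $M(w,z)$. By (9), we now know every set $S(u,w;z)$ with $wz\in E$ and $\sigma(S(u,w;z))<x_{wz}$; the case $w=u$ needs no computation. Store pointers to the known sets, together with their values, in a table indexed by $u$ and the directed edge $(w,z)$.

*The terms.* Each term has a bounded number of labellings. For each of them, look up $A$ and $B$. If an entry is missing, the labelling is not critical and we skip it. If both are present and $\sigma(A)+\sigma(B)<y_{ef}$, then the labelling is critical by (2), and $(A,B)$ gives a violated constraint by Lemma 4.1(b). By the proof of Theorem 4.5, every violated term has a most violated constraint among those found in this way.

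Each root needs at most $1+2(n-2)+(n-2)=3n-5$ flows. The bound on the other operations follows from $n\le m+1$. □

Both this routine and that of [2] obtain at most one vertex set from each flow. By Theorem 3.1(a), every routine of this kind needs $n(n-2)$ flows in the worst case. Among such routines, Theorem 5.1 is thus optimal up to a factor of $3+o(1)$.

A maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [3,14]. If all entries of $x$ are multiples of $1/D$, then all capacities and flows above can be taken to be multiples of $1/(2D)$. This gives the following bound.

**Corollary 5.2.** *If $(x,y)$ is given with a common denominator of size $n^{O(1)}$, then simultaneous separation takes time $n^2m^{1+o(1)}+O(k)$.*

For the complete graph with all terms this is $n^{4+o(1)}$, whereas separating term by term with the same flow algorithm takes time $n^{6+o(1)}$. The exponent $4$ cannot be lowered in this case. The point $x\equiv2/n$, $y\equiv0$ is feasible, and it becomes infeasible if any single entry of $y$ is changed to $1$. So all $\Theta(n^4)$ entries have to be read.

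## 6. Limits for connected terms

In applications with changeover or reload costs, all terms are connected. The input then has only $O(n^3)$ entries, and one might hope for a much faster routine. We show that the terms at a single vertex already encode flow problems in arbitrary digraphs. The time bounds in this section are reductions, not unconditional lower bounds.

Consider a loopless digraph with node set $W$, nonnegative integer capacities $c$, a source $s$, and terminals $Z\subseteq W\setminus\{s\}$. For distinct $t,t'\in Z$, let $\varphi(t,t')$ be the value of a maximum flow from $s$ to $\{t,t'\}$. Let $C$ be the total capacity plus one, and let $L:=(|Z|+2)C$.

Add an arc $(t,s)$ of capacity $C$ for every $t\in Z$, and call the new capacities $c'$. Let $G$ be the underlying simple graph, together with a new vertex $r$ adjacent to all of $W$. Set
$$x_{ab}:=\frac{c'(a,b)+c'(b,a)}{L},\qquad x_{ra}:=1-\frac{c'(\delta^{in}(a))}{L}\qquad(a,b\in W).$$
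Choose any set $Q$ of terms $\{st,st'\}$ with $t,t'\in Z$, and thresholds $0\le\tau(t,t')\le C$. Put $y_{st,st'}:=\tau(t,t')/L$.

**Lemma 6.1.** *The point $(x,y)$ is nonnegative and satisfies (1)–(4). The term $\{st,st'\}$ is violated if and only if $\varphi(t,t')<\tau(t,t')$. In that case its largest violation is $(\tau(t,t')-\varphi(t,t'))/L$.*

**Proof.** The total of $c'$ is less than $L-C$. Hence $x\ge0$ and $x(E[W])<1-C/L$. This implies (3), and also $\sigma(S)>C/L$ for all $S\subseteq W$ with $|S|\ge2$. For $X\subseteq W$, the contributions of the arcs inside $X$ cancel, so that
$$\sigma(X\cup\{r\})=c'(\delta^{in}(X))/L.$$
This proves (1), and the choice $X=W$ gives (4). Constraint (2) holds because $x_{st}\ge C/L$ for all $t\in Z$.

The constraints (5) of the term $\{st,st'\}$ read $\tau(t,t')/L\le\sigma(S)$, where $t,t'\in S$ and $s\notin S$. They hold whenever $r\notin S$. If $S=X\cup\{r\}$, none of the added arcs enters $X$, so $L\sigma(S)=c(\delta^{in}(X))$. By the max-flow min-cut theorem, the minimum of this value is $\varphi(t,t')$. □

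**Example 6.2.** Take $n-2$ terminals, an arc of capacity $1$ from $s$ to each of them, all terms $\{st,st'\}$, and $\tau\equiv3$. The only violated constraint of $\{st,st'\}$ uses the set $\{r,t,t'\}$. So $\binom{n-2}{2}$ sets can be needed even when all terms are connected and share the same vertex.

**Theorem 6.3.** *Let a simple digraph with $\nu\ge2$ nodes, $\mu$ arcs and nonnegative integer capacities be given. Its maximum flow values between all ordered pairs of nodes can be computed with $O(\nu^2)$ arithmetic operations and one simultaneous separation. The separation instance has $5\nu+2$ vertices, $O(\nu+\mu)$ edges and $\nu(\nu-1)$ connected terms, and its point satisfies (1)–(4). If the capacities are polynomially bounded, so is the common denominator of the point.*

**Proof.** Number the nodes $1,\dots,\nu$. Let $\lambda(i,j)$ be the maximum flow value from $i$ to $j$, and let $K$ be the total capacity plus one. Add a source $s$ and, for each $i$, nodes $s_i,g_i,h_i,t_i$ with the following arcs:

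- $(s,s_i)$ and $(s_i,i)$, of capacity $K$;
- $(s_i,g_i)$ and $(s_i,h_i)$, of capacity $\nu K$;
- $(g_i,g_{i+1})$ and $(g_i,t_{i+1})$ if $i<\nu$, of capacity $\nu K$;
- $(h_i,h_{i-1})$ and $(h_i,t_{i-1})$ if $i>1$, of capacity $\nu K$.

Thus $s_l$ can reach $t_i$ exactly when $l\ne i$. We claim that
$$\varphi(t_i,j)=(\nu-1)K+\lambda(i,j)\qquad\text{for }i\ne j.$$
To obtain a flow of this value, send $K$ units to $t_i$ through each $s_l$ with $l\ne i$, and send $\lambda(i,j)$ units to $j$ through $s_i$ and $i$. For a cut of the same value, let $Y$ be the source side of a minimum $i$–$j$ cut in the given digraph, and take
$$Y\cup\{s,s_i\}\cup\{g_l\mid l\ge i\}\cup\{h_l\mid l\le i\}\cup\{t_l\mid l\ne i\}.$$
The only arcs leaving this set are the arcs $(s,s_l)$ with $l\ne i$ and the arcs leaving $Y$. This proves the claim.

Now apply Lemma 6.1 with $Z=\{1,\dots,\nu,t_1,\dots,t_\nu\}$, the terms $\{st_i,sj\}$ for $i\ne j$, and $\tau\equiv C$. Since $\varphi<C$, every term is violated, and its largest violation determines $\lambda(i,j)$. □

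In particular, simultaneous separation of connected terms in time $O(n^{4-\varepsilon})$, for some $0<\varepsilon\le2$ and under the assumption of Corollary 5.2, would give the same running time for all-pairs maximum flow in dense digraphs with polynomially bounded capacities. Whether a running time of this kind is possible for all-pairs maximum flow is listed as an open problem by Trabelsi [13].

Theorem 6.3 uses the violations of all terms. The next result applies even to routines that only decide whether a violated constraint exists. The idea of reducing the detection of $K_4$ to many flow problems is due to Abboud et al. [1].

**Proposition 6.4.** *From a graph $\Gamma=(U,F)$ on $\nu$ vertices, one can construct in time $O(\nu^2)$ an instance with $2\nu+2$ vertices and only connected terms, and a point satisfying (1)–(4) with polynomially bounded common denominator, such that the point violates (5) if and only if $\Gamma$ contains $K_4$.*

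**Proof.** Take a source $s$, the nodes of $U$, and a terminal $t_b$ for each $b\in U$. Insert arcs $(s,a)$ of capacity $\deg_\Gamma(a)$, and replace each edge of $\Gamma$ by two opposite arcs of capacity $1$. Insert an arc $(a,t_b)$ of capacity $2|F|$ whenever $ab\notin F$, including the case $a=b$.

Fix $bb'\in F$, and let $X$ be the set of vertices that are not common neighbours of $b$ and $b'$. Consider a cut between $s$ and $\{t_b,t_{b'}\}$ whose sink side meets $U$ in $Y$. If $X\not\subseteq Y$, its capacity is at least $2|F|$. Otherwise its capacity is at least
$$\sum_{a\in Y}\deg_\Gamma(a)+|\delta_\Gamma(Y)|,$$
which is twice the number of edges meeting $Y$. Equality holds for the sink side $X\cup\{t_b,t_{b'}\}$. So $\varphi(t_b,t_{b'})$ is twice the number of edges meeting $X$. This is less than $2|F|$ exactly when two common neighbours of $b$ and $b'$ are adjacent. Apply Lemma 6.1 with the terms $\{st_b,st_{b'}\}$ for $bb'\in F$ and $\tau\equiv2|F|$. □

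## 7. Conclusion

The one-term polytopes of the quadratic spanning forest and tree problems share most of their separation work. At a point of the standard linearization, the worst-case number of non-singleton vertex sets needed for all terms together is exactly $n(n-2)$, and fewer than $3n^2$ maximum flows find them. For polynomially bounded denominators, the exponent of the resulting running time is optimal on complete graphs with all terms. Lowering it for connected terms would require progress on directed all-pairs maximum flow.

Three questions remain. For the LP-bound, our lower and upper bounds differ by $m$, and the family in Theorem 4.6 is only shown to exist. For connected terms alone, the worst-case number of sets lies between $\binom{n-2}{2}$ and $n(n-2)$. Finally, we have not tested the routine in a branch-and-cut code. Its gain in the number of flows appears when there are substantially more than $n^2$ terms.
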